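\documentclass[11pt]{article}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Regret}(A|\calP)}
\newcommand{\DM}{\Delta_{\mathrm{DM}}}
\newcommand{\DL}{\Delta_{\mathrm{Learn}}}
\newcommand{\DLc}{\widehat{\Delta}_{\mathrm{Learn}}}
\newcommand{\ub}{\underline{b}}

\title{A Short Proof and a Correction of the Regret Bound for\\
Joint Online Learning and Decision-making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

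\begin{abstract}
We revisit the theorem of Lobos, Grigas and Wen that bounds the regret of dual
mirror descent, under two-sided cost constraints, by a decision-making term plus
a learning term. We give a short proof that applies weak duality at the
algorithm's prices while it runs and at price zero after it stops. The rest is a
calculation on one sample path. When the model parameter is known, we obtain the
original bound with its constants. When the parameter is learned, the original
statement is false. We prove it with the same decision-making term and a
corrected learning term, and show by examples that none of the corrections can
be omitted.
\end{abstract}

\section{Introduction}

An agent serves $T$ i.i.d.\ requests and wants to collect as much revenue as
possible while keeping each of $K$ cumulative costs inside a given range.
Revenues and costs depend on a parameter that the agent estimates along the way.
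An advertising platform that has spending targets and must learn conversion
rates is a typical instance. \citet{lgw}, henceforth LGW, price the costs by
mirror descent and act greedily on the current estimate. Their main result
(Theorem~1; we use the numbering of the arXiv version) bounds the regret by
$\DM+\DL$, where $\DM=O(\sqrt T)$ for a suitable step-size and $\DL$ measures
the effect of learning.

Three things make the analysis long: \textit{(i)} the algorithm stops at a
random time, \textit{(ii)} the periods lost after that time must be paid for,
and \textit{(iii)} decisions are made with the wrong parameter. We handle each
of them in about one line.

\subsection{Contributions}
\begin{enumerate}
\item We give a self-contained proof of the regret bound. It uses no martingale
or optional stopping, no averaged dual iterate, and no convexity or subgradient
property of the dual function. It also needs neither separability of the
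reference function nor a separate bound on the stopping time.
\item We show that the theorem cannot be proved exactly as printed, because the
regret can be linear while $\DM+\DL=O(\sqrt T)$. Our Theorem~\ref{thm} keeps the
decisions, the benchmark, the arbitrary learner and $\DM$, and makes three
changes to $\DL$. Undoing any one of them makes it false. For a known parameter
it is the bound of LGW.
\item The same proof gives a bound that does not assume bounded dual iterates.
For Lipschitz revenues and costs we also recover the conclusion of LGW that
learning costs at most a multiple of the cumulative estimation error.
\end{enumerate}

\subsection{Related Work}

LGW follow the plan of \citet{blm20}. They bound the expected stopping time
through coordinatewise optimality conditions (their Propositions~6 and~7). They
bound the regret up to that time through stochastic subgradients, an averaged
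iterate and optional stopping (their Propositions~2 and~8).

The closest work, and the simplest earlier proof we know, is Theorem~1 of
\citet{blm23}, for known revenues, nonnegative costs and upper bounds only. They
avoid bounding the stopping time by comparing mirror descent with a multiplier
supported on the exhausted resource. Our Step~2 is their idea, which has
precursors in \citet{ad15,ad16}, and the second bound in Theorem~\ref{thm}
extends theirs. Their proof still applies optional stopping to two martingales
and passes to the average of the dual iterates by convexity. The recent analysis
of general constraints by \citet{cscm} also uses a martingale argument. Our
Step~1 replaces this part of the proof by a choice of prices over the fixed
horizon. Assigning a fictitious price to the periods after depletion has a
precedent in a lower bound proof of \citet{ly}, who use a price at which all
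requests are rejected. Our Step~3 is the standard mirror descent inequality
\citep{ct,bt}, which we prove again. Keeping its last Bregman term, usually
discarded, is what produces the constants of LGW.

The term missing from $\DL$ is a Lagrangian form of the Smart
Predict-then-Optimize loss of \citet{eg}. \citet{lg} use such a loss to analyze
a related online algorithm with linear revenues and costs.

\subsection{Notation}

We write $[N]=\{1,\dots,N\}$, $u_k$ for the $k$th unit vector, $\odot$ for the
coordinatewise product and $\one(\cdot)$ for an indicator. Inequalities between
vectors are coordinatewise.

\section{Preliminaries and Algorithm}

The model is that of LGW. A decision $z\in\calZ$ under parameter
$\theta\in\Theta$ and context $w\in\calW$ has revenue $f(z;\theta,w)\in\bbR$ and
cost $c(z;\theta,w)\in\bbR^K$. The true parameter is $\theta^*$. There are
constants $\bar f,\bar C>0$ with $f(z;\theta^*,w)\le\bar f$ and
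$\|c(z;\theta,w)\|_\infty\le\bar C$ everywhere. The contexts $w^1,\dots,w^T$ are
i.i.d.\ with unknown law $\calP$. The total cost should lie between
$T\alpha\odot b$ and $Tb$, where $b_k>0$ and
$\alpha_k\in[-1,1)\cup\{-\infty\}$. Put $\ub=\min_k b_k$ and
$\bar b=\max_k b_k$.

For $\gamma\in[0,1]$ let
$f_\gamma(z;w)=(1-\gamma)f(z;\theta^*,w)+\gamma\,\E_{w'\sim\calP}[f(z;\theta^*,w')]$,
and define $c_\gamma$ from $c$ in the same way. With $\sup\emptyset=-\infty$,
the benchmark is
\[
\OPT(\calP)=\sup_{\gamma\in[0,1]}\E\left[\sup_{y^1,\dots,y^T\in\calZ}
\left\{\sum_{t=1}^T f_\gamma(y^t;w^t)\ :\
T\alpha\odot b\le\sum_{t=1}^T c_\gamma(y^t;w^t)\le Tb\right\}\right].
\]

\subsection{Dual Mirror Descent and Regret Definition}

Prices lie in
$\Lambda=\{\lambda\in\bbR^K:\lambda_k\ge0\text{ whenever }\alpha_k=-\infty\}$.
For $\lambda\in\Lambda$ let $\beta_k(\lambda)=b_k$ if $\lambda_k\ge0$, and
$\beta_k(\lambda)=\alpha_kb_k$ otherwise. Then
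\begin{equation}\label{beta}
-b\le\beta(\lambda)\le b,\qquad\text{and}\qquad
\lambda^\top(\beta(\lambda)-x)\ge0\quad\text{if }\alpha\odot b\le x\le b.
\end{equation}
The reference function $h$ is differentiable and $\sigma_1$-strongly convex on
$\Lambda$, meaning that
\[
V_h(\lambda,\lambda'):=h(\lambda)-h(\lambda')-\nabla h(\lambda')^\top(\lambda-\lambda')
\ \ge\ \tfrac{\sigma_1}{2}\|\lambda-\lambda'\|_1^2 .
\]
The history $\calH^{t-1}$ contains everything that happens before $w^t$ arrives,
including observation noise, and is independent of $w^t$. The learner $A_\theta$
is an arbitrary map from histories to $\Theta$.

\begin{algorithm}[ht]
\caption{Dual mirror descent with learning (Algorithm 2 of LGW, constant step-size)}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\lambda^1\in\Lambda$, step-size $\eta>0$, budget $b^1=Tb$.
\FOR{$t=1,\dots,T$}
\STATE 1. Set $\theta^t=A_\theta(\calH^{t-1})$ and observe $w^t$.
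\STATE 2. Play $z^t\in\arg\max_{z\in\calZ}\,f(z;\theta^t,w^t)-(\lambda^t)^\top c(z;\theta^t,w^t)$.
\STATE 3. Set $b^{t+1}=b^t-c(z^t;\theta^*,w^t)$ and $g^t=\beta(\lambda^t)-c(z^t;\theta^t,w^t)$.
\STATE 4. Set $\lambda^{t+1}=\arg\min_{\lambda\in\Lambda}\,\eta\lambda^\top g^t+V_h(\lambda,\lambda^t)$.
\STATE 5. Stop if $b^{t+1}_k<\bar C$ for some $k\in[K]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Call this algorithm $A$, and let $\tau\le T$ be the last period played. The
regret is
\[
\Reg=\OPT(\calP)-\E\Big[\sum_{t=1}^\tau f(z^t;\theta^*,w^t)\Big].
\]
As in LGW, the maximum in line~2 is attained for all prices, parameters and
contexts. We take all maps to be measurable and the true revenues to be
integrable. The prices are bounded for fixed $T$, since comparing
$\lambda^{t+1}$ with $\lambda^t$ in line~4 gives
$\|\lambda^{t+1}-\lambda^t\|_1\le2\eta(\bar C+\bar b)/\sigma_1$.

One convention is needed. LGW test for stopping before updating the price and do
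not define $\lambda^t$ for $t>\tau$, but their proof applies their boundedness
assumption to $\lambda^{\tau+1}$. We therefore perform the last update, which
changes no decision, and set $\lambda^t=\lambda^{\tau+1}$ for all $t>\tau$.
Section~\ref{sec:examples} shows that their bound fails under the two other
natural conventions, even when $\theta^*$ is known.

\subsection{Dual Problem}

The dual value of a single period under the true parameter is
\[
d(\lambda,w)=\max_{z\in\calZ}\
f(z;\theta^*,w)+\lambda^\top\big(\beta(\lambda)-c(z;\theta^*,w)\big).
\]
Note that $d(0,w)\le\bar f$. Weak duality, which LGW state for one fixed price,
allows a different random price in each period.

\begin{proposition}\label{dual}
Let $\pi^1,\dots,\pi^T$ be bounded random vectors in $\Lambda$ such that $\pi^t$
is independent of $w^t$ for each $t$. Then
$\OPT(\calP)\le\E\big[\sum_{t=1}^T d(\pi^t,w^t)\big]$.
\end{proposition}

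\section{Regret Bound and Related Results}

We first recall the printed bound and state the corrected one. Examples are in
Section~\ref{sec:additional}, and the full proof is in Section~\ref{sec:proofs}.

\subsection{Regret Bound}

\begin{assumption}[Bounded dual iterates, LGW]\label{ass}
For some $C_h>0$ and every $t\in[T]$, we have
$\E\|\nabla h(\lambda^t)\|_\infty\le C_h$.
\end{assumption}

For $t\le\tau$, define the cost error and the decision error
\begin{align*}
e^t&=c(z^t;\theta^*,w^t)-c(z^t;\theta^t,w^t),\\
r^t&=d(\lambda^t,w^t)-f(z^t;\theta^*,w^t)
-(\lambda^t)^\top\big(\beta(\lambda^t)-c(z^t;\theta^*,w^t)\big)\ \ge0 .
\end{align*}
Thus $r^t$ is the amount by which $z^t$ fails to maximize the true Lagrangian.
Both errors vanish when $\theta^t=\theta^*$. LGW assert that
Assumption~\ref{ass} implies $\Reg\le\DM+\DL$, where
\begin{align*}
\DM&=\frac{2(\bar C^2+\bar b^2)}{\sigma_1}\,\eta\,\E[\tau]+\frac{V_h(0,\lambda^1)}{\eta}
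+\frac{\bar f}{\ub}\Big(\bar C+\frac{C_h+\|\nabla h(\lambda^1)\|_\infty}{\eta}\Big),\\
\DL&=\E\Big[\sum_{t=1}^\tau(\lambda^t)^\top e^t\Big]
+\frac{\bar f}{\ub}\,\Big\|\E\sum_{t=1}^\tau e^t\Big\|_\infty .
\end{align*}
This cannot hold in general. If only the revenue depends on $\theta$, then
$\DL=0$ however poor the learner is. The corrected learning term is
\[
\DLc=\E\Big[\sum_{t=1}^\tau\big(r^t-(\lambda^t)^\top e^t\big)\Big]
+\frac{\bar f}{\ub}\,\E\Big\|\sum_{t=1}^\tau e^t\Big\|_\infty .
\]
It adds $r^t$, reverses the sign of $(\lambda^t)^\top e^t$, and moves the norm
inside the expectation.

\begin{theorem}\label{thm}
For every distribution $\calP$, learner $A_\theta$ and step-size $\eta>0$,
Assumption~\ref{ass} implies
\begin{equation}\label{main}
\Reg\le\DM+\DLc .
\end{equation}
With or without that assumption, for
$\mathcal M=\{0\}\cup\{(\bar f/b_k)u_k:k\in[K]\}$,
\begin{equation}\label{free}
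\Reg\le\frac{\bar C^2+\bar b^2}{\sigma_1}\,\eta\,\E[\tau]+\frac{\bar f\bar C}{\ub}
+\frac1\eta\max_{\mu\in\mathcal M}V_h(\mu,\lambda^1)+\DLc .
\end{equation}
\end{theorem}

If $\theta^*$ is known, then $\DLc=\DL=0$ and \eqref{main} is exactly the
inequality of LGW. In that case \eqref{free} with $\eta$ of order $T^{-1/2}$
gives $O(\sqrt T)$ regret with no Slater condition. Like the original theorem,
Theorem~\ref{thm} concerns revenue only, and not the violation of the lower cost
bounds.

\subsection{Proof Sketch}

Apply Proposition~\ref{dual} with price $\lambda^t$ up to period $\tau$ and
price zero afterwards. Apart from learning errors, this bounds the regret by the
mean of $\sum_{t\le\tau}(\lambda^t)^\top g^t+\bar f(T-\tau)$. An early stop
means that some resource was overspent, so $\bar f(T-\tau)$ is at most
$-\sum_{t\le\tau}\mu^\top g^t$ plus a constant, for some $\mu\in\mathcal M$.
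What remains is $\sum_{t\le\tau}(\lambda^t-\mu)^\top g^t$, which mirror descent
bounds by a telescoping sum.

\begin{thebibliography}{99}
\bibitem[Agrawal and Devanur(2015)]{ad15}
Agrawal, S. and Devanur, N.~R. (2015). Fast algorithms for online stochastic
convex programming. In \emph{ACM-SIAM Symposium on Discrete Algorithms}.

\bibitem[Agrawal and Devanur(2016)]{ad16}
Agrawal, S. and Devanur, N.~R. (2016). Linear contextual bandits with knapsacks.
In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Balseiro et~al.(2020)]{blm20}
Balseiro, S., Lu, H., and Mirrokni, V. (2020). Dual mirror descent for online
allocation problems. In \emph{International Conference on Machine Learning},
pages 613--628.

\bibitem[Balseiro et~al.(2023)]{blm23}
Balseiro, S., Lu, H., and Mirrokni, V. (2023). The best of many worlds: Dual
mirror descent for online allocation problems. \emph{Operations Research},
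71(1). arXiv:2011.10124.

\bibitem[Beck and Teboulle(2003)]{bt}
Beck, A. and Teboulle, M. (2003). Mirror descent and nonlinear projected
subgradient methods for convex optimization. \emph{Operations Research Letters},
31(3):167--175.

\bibitem[Chen and Teboulle(1993)]{ct}
Chen, G. and Teboulle, M. (1993). Convergence analysis of a proximal-like
minimization algorithm using Bregman functions. \emph{SIAM Journal on
Optimization}, 3(3):538--543.

\bibitem[Chiefari et~al.(2026)]{cscm}
Chiefari, E.~F., Stradi, F.~E., Castiglioni, M., and Marchesi, A. (2026). Online
resource allocation with general constraints. arXiv:2605.10519.

\bibitem[Elmachtoub and Grigas(2022)]{eg}
Elmachtoub, A.~N. and Grigas, P. (2022). Smart ``predict, then optimize''.
\emph{Management Science}, 68(1):9--26.

\bibitem[Li and Ye(2019)]{ly}
Li, X. and Ye, Y. (2019). Online linear programming: Dual convergence, new
algorithms, and regret bounds. arXiv:1909.05499.

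\bibitem[Liu and Grigas(2022)]{lg}
Liu, H. and Grigas, P. (2022). Online contextual decision-making with a smart
predict-then-optimize method. arXiv:2206.07316.

\bibitem[Lobos et~al.(2021)]{lgw}
Lobos, A., Grigas, P., and Wen, Z. (2021). Joint online learning and
decision-making via dual mirror descent. In \emph{International Conference on
Machine Learning}, PMLR 139:7080--7089. arXiv:2104.09750.
\end{thebibliography}

\section{Additional Results and Examples}\label{sec:additional}

Nothing in this section is used in the proof of Theorem~\ref{thm}.

\subsection{Each Correction Is Needed}\label{sec:examples}

All examples have $h=\frac12\|\cdot\|_2^2$, $\sigma_1=1/K$, $\lambda^1=0$,
$\bar f=1$, $b_k=1$ and $\alpha_k=-\infty$, so that
$\lambda^{t+1}_k=\max\{\lambda^t_k-\eta g^t_k,0\}$. In each of them a feasible
sequence earns $1$ per period, so $\OPT(\calP)=T$.

In the first three, $T=n^2$ with $n$ even, $\eta=1/n$, $K\le2$ and $\bar C\le2$.
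The prices stay in $[0,1]^K$, so we may take $C_h=1$, and $\DM\le21n+2$. For
large $n$, each of the three refutes the printed bound, and still does so after
the other two corrections are made.

\textbf{The term $r^t$.} Let $K=1$, $\calZ=\{0,1\}$, $\Theta=\{-1,1\}$,
$f=\theta z$ and $c=z$, with $\theta^*=1$ and $\theta^t=-1$ for all $t$. Then
$z^t=\lambda^t=e^t=0$ throughout, and the estimate agrees with every
observation. The regret is $T$, while $\DL=0$. The proof of Proposition~8 of LGW
loses $r^t$ when it evaluates the true and the estimated dual function at the
same maximizer.

\textbf{The sign.} Let $K=1$, $\calZ=\Theta=\{0,1\}$, $f=z$ and $c=z+\theta$,
with $\theta^*=0$ and $\theta^t=1$. Break ties toward $z=0$. Then $g^t=-z^t$,
$\lambda^t=\min\{(t-1)/n,1\}$ and $z^t=\one(t\le n)$. Also $\tau=T$, $r^t=0$ and
$e^t=-1$. The regret is $T-n$, while $\DL=\sum_{t=1}^T(1-\lambda^t)\le n$.

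\textbf{The position of the norm.} Let $K=2$, $\calZ=\calW=\{1,2\}$ with $\calP$
uniform, $\Theta=\{0,1,2\}$ and $\theta^*=0$. For $\theta=0$ let $f=1$ and
$c=2u_z$. For $\theta\ne0$ let $f=\one(z=\theta)$ and $c=(1,1)$. The learner
takes $\theta^1=1$ and $\theta^t=w^1$ for $t\ge2$. Then $z^t=\theta^t$,
$g^t=\lambda^t=0$ and $r^t=0$. If $w^1=1$, then $\tau=T/2$ and
$\sum_te^t=\frac T2(1,-1)$. If $w^1=2$, then $\tau=T/2+1$ and
$\sum_te^t=(1-\frac T2)(1,-1)$. The regret is $(T-1)/2$, while $\DL=1/2$. The
exhausted resource is random here, which the last step in the proof of
Proposition~7 of LGW does not allow for.

\textbf{The convention after stopping.} Let $\theta^*$ be known, $K=1$, $T=199$,
$\eta=10^{-6}$, $\calZ=\{-1,0,1\}$, $f=1$ and $c=100z$. Let $w$ be Bernoulli
with mean $1/10$, and break the tie at price zero by playing $z=w$. The
algorithm stops at the first $t$ with $w^t=1$, so $\E[\tau]\le10$ and the regret
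is at least $189$. If the last update is omitted, all iterates are zero. If
instead the recursion is continued to time $T$ regardless of the budget, then
$\lambda^t\in\{0,99\eta\}$, and $\lambda^t\ne0$ only if $w^{t-1}=1$. Either
reading of Assumption~\ref{ass} would allow $C_h=10\eta$, which gives $\DM<111$.

\subsection{Bound on $\DLc$}

LGW conclude that the learning term is controlled by the estimation error. This
remains true if the revenue is Lipschitz as well as the cost.

\begin{proposition}
Suppose that $f$ and $c$ are Lipschitz in $\theta$, uniformly in $(z,w)$, with
constants $L_f$ and $L_c$, where costs are measured in $\|\cdot\|_\infty$. If
$\|\lambda^t\|_1\le C_h'$ almost surely for all $t\le\tau$, then
\[
\DLc\le\Big(2L_f+L_cC_h'+L_c\frac{\bar f}{\ub}\Big)\,
\E\Big[\sum_{t=1}^\tau\|\theta^t-\theta^*\|\Big].
\]
\end{proposition}

\begin{proof}
The function
$\varphi_t(\theta)=\max_z\{f(z;\theta,w^t)-(\lambda^t)^\top c(z;\theta,w^t)\}$ is
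$(L_f+L_cC_h')$-Lipschitz, being a maximum of such functions. Since $z^t$
attains $\varphi_t(\theta^t)$,
\[
r^t-(\lambda^t)^\top e^t=\varphi_t(\theta^*)-\varphi_t(\theta^t)
+f(z^t;\theta^t,w^t)-f(z^t;\theta^*,w^t)\le(2L_f+L_cC_h')\|\theta^t-\theta^*\|.
\]
Also $\|e^t\|_\infty\le L_c\|\theta^t-\theta^*\|$. Sum over $t\le\tau$ and take
expectations.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{dual}}

\begin{proof}
Fix $\lambda\in\Lambda$ and $\gamma\in[0,1]$, and let
$D(\lambda)=\E_{w\sim\calP}[d(\lambda,w)]$. By the definition of $d$, every
$y\in\calZ$ satisfies
\[
f_\gamma(y;w^t)+\lambda^\top\big(\beta(\lambda)-c_\gamma(y;w^t)\big)
\le(1-\gamma)\,d(\lambda,w^t)+\gamma D(\lambda).
\]
Sum this along a feasible sequence $y^1,\dots,y^T$. By \eqref{beta}, the terms
with $\lambda$ on the left have a nonnegative sum and can be dropped. The right
side does not depend on the sequence and has mean $TD(\lambda)$. Hence
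$\OPT(\calP)\le TD(\lambda)$ for every $\lambda\in\Lambda$. By independence,
$\E[d(\pi^t,w^t)]=\E[D(\pi^t)]\ge\OPT(\calP)/T$ for each $t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

\begin{proof}
\textbf{Step 1.} \emph{Price zero after stopping.} Let
$\pi^t=\lambda^t\one(t\le\tau)$. This vector is determined by $\calH^{t-1}$, so
it is independent of $w^t$. For $t>\tau$ we have $d(\pi^t,w^t)\le\bar f$. For
$t\le\tau$, the definitions of $r^t$, $e^t$ and $g^t$ give
$d(\pi^t,w^t)=f(z^t;\theta^*,w^t)+(\lambda^t)^\top(g^t-e^t)+r^t$. By
Proposition~\ref{dual},
\begin{equation}\label{s1}
\Reg\le\E\Big[\sum_{t=1}^\tau(\lambda^t)^\top g^t+\bar f\,(T-\tau)
+\sum_{t=1}^\tau\big(r^t-(\lambda^t)^\top e^t\big)\Big].
\end{equation}

\textbf{Step 2.} \emph{The lost periods.} Fix a sample path. If $\tau=T$, let
$\mu=0$. Otherwise let $\mu=(\bar f/b_k)u_k$ for the first $k$ with
$b_k^{\tau+1}<\bar C$. In both cases $\bar f(T-\tau)=(T-\tau)\mu^\top b$. Since
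$\mu\ge0$, and $g^t\le b-c(z^t;\theta^*,w^t)+e^t$ by \eqref{beta},
\begin{equation}\label{s2}
\bar f\,(T-\tau)+\sum_{t=1}^\tau\mu^\top g^t
\le\mu^\top\Big(b^{\tau+1}+\sum_{t=1}^\tau e^t\Big)
\le\frac{\bar f}{\ub}\Big(\bar C+\Big\|\sum_{t=1}^\tau e^t\Big\|_\infty\Big).
\end{equation}

\textbf{Step 3.} \emph{Telescoping.} As $\mu\in\Lambda$, the optimality
condition for line~4 gives
$(\eta g^t+\nabla h(\lambda^{t+1})-\nabla h(\lambda^t))^\top(\mu-\lambda^{t+1})\ge0$.
By the definition of $V_h$, this is the same as
\[
\eta(\lambda^t-\mu)^\top g^t\le V_h(\mu,\lambda^t)-V_h(\mu,\lambda^{t+1})
+\big[\eta(\lambda^t-\lambda^{t+1})^\top g^t-V_h(\lambda^{t+1},\lambda^t)\big].
\]
With $s=\|\lambda^{t+1}-\lambda^t\|_1$, the bracket is at most
$\eta(\bar C+\bar b)s-\frac{\sigma_1}{2}s^2\le\eta^2(\bar C^2+\bar b^2)/\sigma_1$.
Sum over $t\le\tau$, divide by $\eta$, add \eqref{s2}, and substitute into
\eqref{s1}:
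\begin{equation}\label{s3}
\Reg\le\frac{\bar C^2+\bar b^2}{\sigma_1}\,\eta\,\E[\tau]+\frac{\bar f\bar C}{\ub}
+\frac1\eta\,\E\big[V_h(\mu,\lambda^1)-V_h(\mu,\lambda^{\tau+1})\big]+\DLc .
\end{equation}
Since $V_h\ge0$ and $\mu\in\mathcal M$, this proves \eqref{free}. For
\eqref{main}, expand the difference:
\begin{align*}
V_h(\mu,\lambda^1)-V_h(\mu,\lambda^{\tau+1})
&=V_h(0,\lambda^1)-V_h(0,\lambda^{\tau+1})
+\mu^\top\big(\nabla h(\lambda^{\tau+1})-\nabla h(\lambda^1)\big)\\
&\le V_h(0,\lambda^1)
+\frac{\bar f}{\ub}\big(\|\nabla h(\lambda^T)\|_\infty+\|\nabla h(\lambda^1)\|_\infty\big).
\end{align*}
The inequality holds because either $\mu=0$, or $\tau<T$ and
$\lambda^{\tau+1}=\lambda^T$. Insert this into \eqref{s3} and apply
Assumption~\ref{ass} at $t=T$. This gives \eqref{main}, with the first term of
$\DM$ halved.
\end{proof}

\end{document}
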